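# Sharp confidence bounds in varying coefficient partially linear measurement errors models when the ancillary variable is the index variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a varying coefficient partially linear model with one error-prone covariate, whose ancillary variable is also the index of the coefficient functions. The slope can then be learned only from the part of the calibration curve that is too rough to be absorbed by the baseline. Assuming a fixed design with distinct index values, a known Sobolev bound on the coefficient functions, and normal errors with known variances, we construct one-sided confidence bounds that are valid in finite samples for every calibration curve. When the information about the slope grows polynomially, and under a mild design condition, they attain the exact asymptotic minimax constant among curves with the same spectrum as the true one. The spectrum need not be known. For coefficient functions of smoothness $s$ and curves of exact smoothness $t<s$, the rate is $n^{-(s-t)/\max(2s,\,s+t+1/2)}$, which cannot be improved on regular designs. Under further conditions, a randomized version allows non-normal errors with unknown variances.

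*Key words and phrases.* Ancillary variables, errors-in-variables, identification, sharp adaptation, varying coefficient models.

## 1 Introduction

A covariate that is measured with error can often be recovered by smoothing its measurements against an ancillary variable. Zhou and Liang (2009) developed this idea for the model

$$Y=\beta\,\xi(V)+\theta^\top W+\alpha_0(U)+\alpha(U)^\top X+\varepsilon,\qquad \eta=\xi(V)+e. \tag{1.1}$$

Here $(Y,\eta,V,U,W,X)$ is observed, $\xi$ is an unknown calibration curve, and $\alpha_0$ and $\alpha=(\alpha_1,\dots,\alpha_p)^\top$ are unknown coefficient functions. They estimated $\xi$ first and then applied least squares. Zhang, Zhou, Cui and Xu (2018) replaced the second step by quantile and composite quantile regression, and proved root-$n$ asymptotic normality.

That theory requires $\xi(V)$ to vary when $U$ is held fixed. In the muscular dystrophy analysis of Zhang et al. (2018, Section 4.2), however, both $V$ and $U$ are the patient's age. When $V=U$, the pairs

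$$(\beta,\ \alpha_0)\qquad\text{and}\qquad(b,\ \alpha_0+(\beta-b)\xi) \tag{1.2}$$

generate the same data for every $b$. Only a smoothness restriction on the baseline can separate them, and its force depends on the unobserved curve $\xi$. We ask how accurately $\beta$ can be bounded in this situation, and whether one procedure is best for all curves.

Several related problems have been solved. If $\xi$ is observed, the model is convex, and exact minimax bounds follow from Donoho (1994) and Armstrong and Kolesár (2018); see also Armstrong, Kolesár and Kwon (2020). If $\xi$ is latent, the mean is bilinear in $(\beta,\xi)$, and that theory does not apply. Noack and Rothe (2024) treated a latent curve with a jump at a known point, which is the fuzzy regression discontinuity design. Armstrong and Kolesár (2021) treated a fixed number of strong but slightly invalid instruments. Bekker (1994), Chioda and Jansson (2009) and Mikusheva and Sun (2022) treated many instruments that are exactly valid. Our instruments, the functions of $U$, are at once numerous, possibly weak and slightly invalid. In spatial statistics, Paciorek (2010) stressed that an exposure must vary on a finer scale than its confounder, and Datta and Stein (2025) studied when a slope between Gaussian random fields is consistently estimable. To our knowledge, neither the optimal rate nor the optimal constant is known for a general latent curve.

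In Section 2, we construct confidence bounds under normal errors, and show that their accuracy matches a lower bound, constant included, when the information grows polynomially. In Section 3, we derive the rate, which has an elbow at $t=s-1/2$, and we relax normality. Section 4 contains examples. Conditions and proofs are in the Appendix.

Throughout, $\beta$ is scalar and the errors are independent of the covariates, as in the composite quantile model of Zhang et al. (2018). We do not construct bounds for their heterogeneous quantile model. Our lower bounds apply to every estimator, including quantile estimators.

## 2 Confidence bounds under normal errors

### 2.1 Reduction to blocks

Let $V=U$ and treat the covariates as fixed, with distinct $U_1,\dots,U_n\in[0,1]$. In terms of vectors in $\mathbb R^n$, the model is

$$Y=\beta\xi+a+\varepsilon,\qquad \eta=\xi+e, \tag{2.1}$$

where $a$ has entries $\theta^\top W_i+\alpha_0(U_i)+\alpha(U_i)^\top X_i$. The entries of $\varepsilon$ and $e$ have variances $\sigma^2$ and $\tau^2$. The vector $\xi$ is unrestricted.

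Fix an integer $s\ge1$. Let $\mathrm{Pen}(a)$ be the minimum of $\sum_{l=0}^p\int_0^1(\alpha_l^{(s)})^2$ over all $(\theta,\alpha_0,\alpha)$ that represent $a$. We assume that, for a known $L>0$,

$$a\in\mathcal A=\{a:\mathrm{Pen}(a)\le L^2\}.$$

Some such bound is necessary, since by (1.2) every $b$ is compatible with some value of $L$.

The function $\mathrm{Pen}$ is a quadratic form on $\mathbb R^n$, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_n$. Group together the positive eigenvalues that lie between the same two consecutive powers of $1+1/\log n$, in the manner of Cavalier and Tsybakov (2001). This gives $N$ nonempty blocks. Block $k$ has dimension $d_k$ and smallest eigenvalue $\Lambda_k$. For $x\in\mathbb R^n$, we write $x_k$ for its projection on block $k$. Then

$$\sum_k\Lambda_k\|a_k\|^2\le \mathrm{Pen}(a)\le\Big(1+\frac1{\log n}\Big)\sum_k\Lambda_k\|a_k\|^2. \tag{2.2}$$

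We call $(\|\xi_1\|,\dots,\|\xi_N\|)$ the *spectrum* of $\xi$.

Fix $\gamma\in(0,1/2)$ and let $z=\Phi^{-1}(1-\gamma)$. Define

$$\sigma_b^2=\sigma^2+b^2\tau^2,\qquad \nu_b=\frac{\sigma\tau}{\sigma_b},\qquad \rho_k=\frac{\|\xi_k\|}{(\|\xi_k\|^2+d_k\nu_\beta^2)^{1/2}},\qquad q_k=\rho_k\|\xi_k\|.$$

Thus $\rho_k^2$ is a reliability ratio for block $k$. The attainable accuracy will be

$$\omega_n=\min_{v\ge0,\ v\ne0}\frac{B(v)+z\sigma_\beta\|v\|}{\sum_kv_kq_k},\qquad B(v)=L\Big(\sum_k\frac{v_k^2\rho_k^2}{\Lambda_k}\Big)^{1/2}, \tag{2.3}$$

where $v\in\mathbb R^N$. Let $\omega_n^\circ$ be the same quantity with every $\rho_k$ replaced by $1$, also in $q_k$. It has the form of the bias–variance criterion of Donoho (1994), and $\omega_n^\circ\le\omega_n$.

By the Cauchy–Schwarz inequality, $\mathcal I_n^{-1/2}\le\omega_n\le\sqrt2\,\mathcal I_n^{-1/2}$, where

$$\mathcal I_n=\sum_k\Big(\frac{L^2}{\Lambda_k\|\xi_k\|^2}+\frac{z^2\sigma_\beta^2}{\|\xi_k\|^2}+\frac{z^2\sigma^2\tau^2d_k}{\|\xi_k\|^4}\Big)^{-1}. \tag{2.4}$$

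We call $\mathcal I_n$ the *information*. Its three terms reflect confounding by the coefficient functions, ordinary noise, and ignorance of the direction of $\xi_k$. The third is the many-instrument term of Bekker (1994). The same bounds hold for $\omega_n^\circ$ with the third term omitted.

### 2.2 Construction and main results

For a trial value $b$, put

$$S(b)=Y-b\eta,\qquad T(b)=\frac{\sigma^2\eta+b\tau^2Y}{\sigma\tau\sigma_b}.$$

These vectors are independent under normal errors, a device due to Kleibergen (2002) and Moreira (2003). Suppressing $b$, let $D_k=T_k/\|T_k\|$ and

$$\hat q_k=\nu_b\Big(\|T_k\|-\frac{d_k}{\|T_k\|}\Big)_+,\qquad \hat\rho_k=\min\Big\{1,\ \frac{\{(\|T_k\|+\ell)^2-d_k\}_+^{1/2}+\ell}{\|T_k\|}\Big\},$$

where $\ell=9+3\sqrt{2\log(3nN)}$. If $T_k=0$, set $D_k=0$, $\hat q_k=0$ and $\hat\rho_k=1$.

Define $\hat B$ as $B$, with $\hat\rho_k$ in place of $\rho_k$. Let $\hat v\ge0$ be a unit vector, chosen as a function of $b$ and $T(b)$, that maximizes $\sum_kv_k\hat q_k/\{\hat B(v)+z\sigma_b\|v\|\}$. The test statistic and its critical value are

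$$Z(b)=\sum_k\hat v_k\langle D_k,S_k\rangle,\qquad H(b)=\hat B(\hat v)+z\sigma_b.$$

Distant values of $b$ are excluded by the pilot set

$$\mathcal P=\big\{b:\ \|S_k(b)\|\le(L^2/\Lambda_k+d_k\sigma_b^2)^{1/2}+\ell\sigma_b\ \text{ for all }k\big\}.$$

The proposed bounds are

$$\underline\beta=\inf\{b\ge\inf\mathcal P:Z(b)\le H(b)\},\qquad \overline\beta=\sup\{b\le\sup\mathcal P:Z(b)\ge-H(b)\}.$$

We state the results for $\underline\beta$. Those for $\overline\beta$ follow by changing the sign of $Y$.

**Theorem 1.** *Under conditions* (C1) *and* (C2) *of the Appendix, for every $n\ge3$, $\beta\in\mathbb R$, $\xi\in\mathbb R^n$ and $a\in\mathcal A$,*

$$P(\underline\beta>\beta)\le\gamma+1/n.$$

**Remark 1.** No identification condition is imposed. The worst-case bias given $T$ would correspond to $\hat\rho_k=1$. The smaller allowance is valid because a fixed $a$ cannot align itself with the noise in $T$.

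**Theorem 2.** *Under conditions* (C1)–(C4), *for every $\epsilon>0$ and uniformly in $a\in\mathcal A$,*

$$P\{\underline\beta<\beta-(2+\epsilon)\omega_n\}\le\gamma+o(1),\qquad \underline\beta-\beta=O_P(\omega_n).$$

The constant $2$ cannot be reduced, even if the spectrum is revealed up to a vanishing relative error. Let

$$\Xi_n=\big\{\xi':\ \big|\|\xi_k'\|-\|\xi_k\|\big|\le\|\xi_k\|/\log n\ \text{ for all }k\big\}.$$

On this set, and for slopes within $2\omega_n$ of $\beta$, the quantity (2.3) varies by a factor $1+o(1)$.

**Theorem 3.** *Assume* (C1)–(C4). *For every $\epsilon\in(0,1)$ and every sequence of statistics $\tilde\beta$,*

$$\liminf_{n\to\infty}\Big[\sup_{b,\xi',a}P_{b,\xi',a}(\tilde\beta>b)+\sup_{\xi',a}P_{\beta,\xi',a}\{\tilde\beta<\beta-(2-\epsilon)\omega_n\}\Big]>2\gamma, \tag{2.5}$$

*where $|b-\beta|\le2\omega_n$, $\xi'\in\Xi_n$ and $a\in\mathcal A$. If $\omega_n$ is replaced by $\omega_n^\circ$, then* (2.5) *holds with $\xi'=\xi$ in the second supremum.*

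**Remark 2.** Theorems 1–3 show that $2\omega_n$ is the asymptotic minimax value of the $(1-\gamma)$-quantile of the excess length $\beta-\tilde\beta$, among lower bounds of asymptotic level $1-\gamma$. This is the criterion of Armstrong and Kolesár (2018). One procedure attains it for every spectrum satisfying (C4).

Applying (2.5) to $\hat\beta-(1-\epsilon/2)\omega_n$ shows that no estimator $\hat\beta$ has error $o_P(\omega_n)$ uniformly on this neighborhood. The interval $[\underline\beta,\overline\beta]$ therefore has the optimal order of length. We do not claim that its two-sided constant is optimal.

## 3 Rates of convergence and non-normal errors

The smoothness of $\xi$ can be described without eigenvectors, through the penalized residual

$$R_n(h)=\min_{a\in\mathbb R^n}\{n^{-1}\|\xi-a\|^2+h^{2s}\,\mathrm{Pen}(a)\}.$$

We say that $\xi$ has *exact smoothness* $t\in(0,s)$ if, for positive constants $c_1$ and $c_2$,

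$$c_1h^{2t}\le R_n(h)\le c_2h^{2t},\qquad 1/n\le h\le1. \tag{3.1}$$

This resembles the self-similarity condition of Giné and Nickl (2010). Here it determines the rate and is not needed for coverage. Put

$$r_n=n^{-(s-t)/\max(2s,\ s+t+1/2)}.$$

**Theorem 4.** *Assume* (C1)–(C3) *and* (3.1).

(i) *We have $\omega_n=O(r_n)$, so that* (C4) *holds.*

(ii) *If $t\le s-1/2$, then $\omega_n\asymp\omega_n^\circ\asymp r_n$. If $t<s-1/2$, then $\omega_n/\omega_n^\circ\to1$.*

(iii) *Suppose that the design is regular, in the sense that the positive eigenvalues satisfy $\lambda_j\asymp j^{2s}/n$. Then for every $t\in(0,s)$ and suitable $c_1,c_2$, no estimator has error $o_P(r_n)$ uniformly over $|\beta|\le1$, $a\in\mathcal A$ and the curves satisfying* (3.1).

**Remark 3.** A rougher calibration curve gives a faster rate. If $t<s-1/2$, part (ii) and the last statement of Theorem 3 show that no valid bound improves on $\underline\beta$ to first order, even one tailored to the true curve.

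If $t>s-1/2$, the measurement error changes the minimax exponent, since an observed curve would give $n^{-(s-t)/(2s)}$. For the least favorable curve in the proof, the information then lies near the frequency $F_n=n^{1/(s+t+1/2)}$, where $\rho_k^2\asymp nF_n^{-2t-1}\to0$. Thus the slope is learned from components of $\xi$ that cannot themselves be calibrated.

We now allow non-normal errors with unknown variances. Call $\varphi_k=(n\Lambda_k)^{1/(2s)}$ the *frequency* of block $k$. Put $x_n=n^{1/3}/\log^3n$, $\iota_n=1/\log n$ and $\kappa_n=n^{-1/6}\log n$. The procedure is modified in three steps.

1. Keep only the blocks with $\varphi_k\le x_n$. Add independent $\mathcal N(0,\iota_n^2)$ noise to each retained coordinate of $Y$ and $\eta$.
2. Let $\hat\sigma^2$ and $\hat\tau^2$ be the mean squares of the original $Y$ and $\eta$ along the $\lfloor n/2\rfloor$ eigenvectors with the largest eigenvalues.
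3. Apply Section 2.2 with the variances $(\hat\sigma^2+\iota_n^2)\exp(\kappa_n\zeta_1)$ and $(\hat\tau^2+\iota_n^2)\exp(\kappa_n\zeta_2)$, where $\zeta_1,\zeta_2$ are further independent standard normal variables.

**Theorem 5.** *Under conditions* (C1), (C3) *and* (C5), *the modified bound satisfies $P(\underline\beta>\beta)\le\gamma+o(1)$. If in addition $s\ge2$ and* (3.1) *holds, it satisfies the conclusions of Theorem 2 with the same $\omega_n$.*

**Remark 4.** The constant is optimal for normal errors. We do not claim that it is optimal for other error distributions.

## 4 Examples

### 4.1 A jump or kink at an unknown point

Let $U_i=i/n$ and omit $W$ and $X$. This design is regular (Utreras, 1983). Let

$$\xi(u)=c\,(u-u_0)^j\,1\{u>u_0\}+g_0(u),$$

where $c\ne0$, $0<u_0<1$, $j\in\{0,\dots,s-1\}$ and $g_0^{(s)}\in L^2$. Then (3.1) holds with $t=j+1/2$.

To see this, note first that $g_0$ changes $R_n(h)^{1/2}$ by $O(h^s)$. Smoothing the indicator over a window of width $h$ gives the upper bound. For the lower bound, on a window of width $h$ centered at $u_0$, any $g$ is uniformly within $\{h^{2s-1}\int(g^{(s)})^2\}^{1/2}$ of a polynomial of degree less than $s$. When $nh$ exceeds a constant, the truncated power has mean squared distance at least a multiple of $h^{2j}$ from such polynomials on that window. The two ends of the range of $h$ are covered because $R_n(h)$ increases and $h^{-2s}R_n(h)$ decreases.

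With $s=2$, the rate is $n^{-3/8}$ for a jump and $n^{-1/8}$ for a kink. For a jump, Remark 3 shows that nothing is lost to first order by not knowing its location, or even that there is one.

### 4.2 The muscular dystrophy example

Zhang et al. (2018) assume that $\xi$ is at least as smooth as $\alpha_0$. With $V=U$, their smoothness conditions therefore allow every $b$ in (1.2), at every quantile level. Their theorems are not contradicted, since their matrix $\mathbf A_1(u)$ is singular in this case. But the negative creatine kinase coefficients in their Table 6 do not estimate an identified parameter.

Under the bound $L$, a curve with $0<\|\xi^{(s)}\|_2<\infty$ gives $\omega_n\ge L/\|\xi^{(s)}\|_2$, by (2.2) and the Cauchy–Schwarz inequality. Theorem 1 covers such curves, whereas Theorem 2 does not. We have not reanalyzed the data.

## Appendix

### A.1 Conditions

(C1) Model (2.1) holds with $a\in\mathcal A$. The covariates are nonrandom and of fixed dimensions, the $U_i\in[0,1]$ are distinct, and $n^{-1}\sum_i\|X_i\|^2$ is bounded.

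(C2) The vectors $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $e\sim\mathcal N(0,\tau^2I)$ are independent, and $\sigma,\tau>0$ are known.

(C3) The numbers $s,L,\gamma$ are fixed, $\beta$ is bounded, and $\sigma,\tau$ stay in a compact subset of $(0,\infty)$. Moreover, $N=n^{o(1)}$.

(C4) $\omega_n=O(n^{-c})$ for some $c>0$.

(C5) The entries of $\varepsilon$ and $e$ are two independent i.i.d. samples from fixed distributions with zero means, positive variances and finite fourth moments. The diagonal entries $\pi_i$ of the projection on the retained blocks satisfy $\max_i\pi_i=O(x_n/n)$. Moreover, $R_n(1/n)=O(n^{-1/6})$.

The design and the parameters may change with $n$. If the ratio of the largest to the smallest positive eigenvalue is at most a power of $n$, then $N=O(\log^2n)$. The last requirement in (C5) makes the variances estimable, and it follows from (3.1) when $t\ge1/12$. Below, $\omega=\omega_n$ and $C$ is a generic constant.

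### A.2 Preliminary lemmas

**Lemma A.1.** *Let $\omega<\infty$, and let $v^*$ be a unit minimizer in* (2.3). *There are numbers $c_k\in[0,\omega]$ such that*

$$\sum_k\Lambda_kc_k^2\|\xi_k\|^2=L^2,\qquad(\omega-c_k)q_k=z\sigma_\beta v_k^*. \tag{A.1}$$

*For every $v\in\mathbb R^N$,*

$$\omega\sum_kv_kq_k\le B(v)+z\sigma_\beta\langle v,v^*\rangle. \tag{A.2}$$

*Under* (C3), *deleting blocks with $\sum q_k^2=o(\omega^{-2})$ changes $\omega$ by a factor $1+o(1)$. The same statements hold for $\omega_n^\circ$, with $\rho_k=1$.*

**Proof.** The function $B(v)+z\sigma_\beta\|v\|-\omega\sum v_kq_k$ is nonnegative on $\mathbb R^N$. It vanishes at $v^*$ and is differentiable there. Hence

$$\omega q_k=\frac{L^2\rho_k^2v_k^*}{\Lambda_kB(v^*)}+z\sigma_\beta v_k^*.$$

If $q_k=0$, then $v_k^*=0$ and we set $c_k=0$. Otherwise let $c_kq_k$ be the first term on the right. This gives (A.1). The Cauchy–Schwarz inequality gives $\sum v_kc_kq_k\le B(v)$, and hence (A.2). Finally, $\sum v_k^*q_k\ge z\sigma_\beta/\omega$, and the deleted blocks contribute $o(1/\omega)$ to this sum. □

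Let $E_k$ be the $d_k\times2$ matrix of coordinates of $(\varepsilon_k/\sigma,\ e_k/\tau)$. The vectors $x_b=(\sigma,-b\tau)^\top/\sigma_b$ and $y_b=(b\tau,\sigma)^\top/\sigma_b$ are orthonormal, and

$$S_k=(\beta-b)\xi_k+a_k+\sigma_bE_kx_b,\qquad T_k=m_k+E_ky_b,\qquad m=\frac{(\sigma^2+b\beta\tau^2)\xi+b\tau^2a}{\sigma\tau\sigma_b}. \tag{A.3}$$

Put $\mu_k=(\|m_k\|^2+d_k)^{1/2}$, $\tilde\rho_k=\|m_k\|/\mu_k$ and $\tilde q_k=\nu_b\tilde\rho_k\|m_k\|$. Let $\Pi_k$ be the projection on $\mathcal L_k=\mathrm{span}(\xi_k,a_k)$. Let $\Omega$ be the event that, for all $k$ and all unit vectors $y\in\mathbb R^2$,

$$\big|\|E_ky\|-\sqrt{d_k}\big|\le\ell/3,\qquad\|\Pi_kE_ky\|\le\ell/3.$$

**Lemma A.2.** *Under* (C2), *$P(\Omega)\ge1-1/n$. On $\Omega$, the following hold for all $k$ and $b$.*

(a) *For $u\in\mathcal L_k$ and unit $y$, $\big|\|u+E_ky\|-(\|u\|^2+d_k)^{1/2}\big|\le\ell$.*

(b) *$|\hat q_k-\tilde q_k|\le2\nu_b\ell$.*

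(c) *$\hat\rho_k\ge\tilde\rho_k$, and $|\langle D_k,u\rangle|\le\hat\rho_k\|u\|$ for $u\in\mathcal L_k$.*

(d) *If $\delta=\nu_b\ell/\tilde q_k<1$, then $\hat\rho_k\le\tilde\rho_k(1+3\delta)/(1-\delta)$.*

**Proof.** For a standard normal $d\times2$ matrix $E$, each of the events

$$\sup_{\|y\|=1}\|Ey\|>\sqrt d+\sqrt2+x,\qquad \inf_{\|y\|=1}\|Ey\|<\sqrt d-\sqrt2-x$$

has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply both bounds to $E_k$ and the first to $\Pi_kE_k$, with $x^2=2\log(3nN)$. This gives $P(\Omega^c)\le1/n$.

For (a), $\|u+E_ky\|$ differs from $(\|u\|^2+\|E_ky\|^2)^{1/2}$ by at most $2\|\Pi_kE_ky\|\le2\ell/3$. Replacing $\|E_ky\|$ by $\sqrt{d_k}$ costs at most $\ell/3$.

For (b), note that $\tilde q_k=\nu_b(\mu_k-d_k/\mu_k)$ and that $x\mapsto(x-d_k/x)_+$ is 2-Lipschitz.

For (c), part (a) gives $(\|T_k\|+\ell)^2-d_k\ge\|m_k\|^2$. Hence $\hat\rho_k\ge\min\{1,(\|m_k\|+\ell)/\|T_k\|\}$. Both claims follow, because $\|T_k\|\le\mu_k+\ell$ and $\|\Pi_kT_k\|\le\|m_k\|+\ell$.

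For (d), we have $\ell\mu_k=\delta\|m_k\|^2$, so that $\ell\le\delta\|m_k\|\le\delta\mu_k$. Therefore $(\|T_k\|+\ell)^2-d_k\le(1+2\delta)^2\|m_k\|^2$ and $\|T_k\|\ge(1-\delta)\mu_k$. □

**Lemma A.3.** *Under* (C1), *for $x\ge1$, at most $Cx$ eigenvalues are less than or equal to $x^{2s}/n$. In particular, $\sum_{\varphi_k\le x}d_k\le Cx$.*

**Proof.** Given an integer $M$, choose at most $2M+1$ points of $[0,1]$, including both ends, such that each open gap $I$ has length at most $1/M$ and

$$\sum_{U_i\in I}(1+\|X_i\|^2)\le Cn/M.$$

Choose a minimizing representation $(\theta,\alpha_0,\alpha)$ that depends linearly on $a$. Require that $\theta=0$ and that all derivatives of orders $0,\dots,s-1$ of all the $\alpha_l$ vanish at the chosen points. These are $O(M)$ linear constraints on $a$.

Under them, Taylor's formula gives $\alpha_l^2\le M^{1-2s}\int_I(\alpha_l^{(s)})^2$ on $I$. Hence $\|a\|^2\le CnM^{-2s}\mathrm{Pen}(a)$. Take $M$ of order a large multiple of $x$ and apply the Courant–Fischer theorem. □

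### A.3 Proof of Theorem 1

Take $b=\beta$. By (A.3),

$$Z(\beta)=\sum_k\hat v_k\langle D_k,a_k\rangle+\sigma_\beta G,\qquad G=\sum_k\hat v_k\langle D_k,E_kx_\beta\rangle.$$

The vectors $E_kx_\beta$ are independent of $T(\beta)$, so $G$ is standard normal. On $\Omega$, Lemma A.2(c) and (2.2) give, for every $b$,

$$\Big|\sum_k\hat v_k\langle D_k,a_k\rangle\Big|\le\sum_k\hat v_k\hat\rho_k\|a_k\|\le\hat B(\hat v). \tag{A.4}$$

Also $\beta\in\mathcal P$ on $\Omega$, by Lemma A.2(a) and $\|a_k\|^2\le L^2/\Lambda_k$. Thus $\{\underline\beta>\beta\}\subset\Omega^c\cup\{G>z\}$. □

### A.4 Proof of Theorem 2

We work on $\Omega$. The symbol $o^*$ denotes a quantity bounded in absolute value by $Cn^{-c'}$, for nonrandom $C,c'>0$, uniformly in the $a$, $k$ and $b$ concerned. Multiplication by a fixed power of $\ell$ or $N$ preserves this property.

*Step 1. The pilot set shrinks.* Since $\mathcal I_n\ge\omega^{-2}$, there is a block $k$ for which all three terms in (2.4) are at most $N\omega^2$. For this block, both $A=L/\sqrt{\Lambda_k}$ and $d_k^{1/4}$ are $o^*\|\xi_k\|$.

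Let $b\in\mathcal P$ and $u=(\beta-b)\xi_k+a_k$. Lemma A.2(a) gives

$$(\|u\|^2+d_k\sigma_b^2)^{1/2}\le(A^2+d_k\sigma_b^2)^{1/2}+2\ell\sigma_b.$$

Squaring yields $\|u\|^2\le(A+2\ell\sigma_b)^2+4\ell\sqrt{d_k}\,\sigma_b^2$. Since $\|a_k\|\le A$,

$$|\beta-b|\,\|\xi_k\|\le2A+4\ell d_k^{1/4}\sigma_b.$$

As $\sigma_b\le\sigma_\beta+\tau|\beta-b|$, we obtain $|b-\beta|\le\delta_n$ for large $n$, with a nonrandom $\delta_n=o^*$. Enlarge $\delta_n$ so that $\delta_n\ge\sqrt\omega$. From now on, $b$ is any number with $|b-\beta|\le\delta_n$.

*Step 2. Informative blocks.* If $\|a_k\|\le\sqrt\omega\,\|\xi_k\|$, then (A.3) gives

$$\|\nu_\beta m_k-\xi_k\|=o^*\|\xi_k\|,\qquad\tilde\rho_k=(1+o^*)\rho_k,\qquad\tilde q_k=(1+o^*)q_k. \tag{A.5}$$

Let $\mathcal G$ be the nonrandom set of such blocks for which also $q_k\ge\omega^{-1/2}$. Write $\chi_k=\langle D_k,\xi_k\rangle$. For $k\in\mathcal G$, we have $\ell=o^*q_k$, $\|T_k\|=(1+o^*)\mu_k$ and $|\langle T_k-m_k,\xi_k\rangle|\le\ell\|\xi_k\|$. Lemma A.2 and (A.5) then give

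$$\hat\rho_k=(1+o^*)\rho_k,\qquad\hat q_k=(1+o^*)q_k,\qquad\chi_k=(1+o^*)q_k\qquad(k\in\mathcal G). \tag{A.6}$$

For $k\notin\mathcal G$, we claim that

$$\hat q_k+|\chi_k|\le C\omega^{-1/2}(1+\hat\rho_k\|a_k\|),\qquad q_k\le\omega^{-1/2}(1+\rho_k\|a_k\|).$$

If $\|a_k\|>\sqrt\omega\,\|\xi_k\|$, then $\|m_k\|\le C\omega^{-1/2}\|a_k\|$, and the claim follows from Lemma A.2(b) and (c). Otherwise (A.5) holds and $q_k<\omega^{-1/2}$, which bounds $\hat q_k$. In that case $|\chi_k|\le\|\xi_k\|\le C\ell$ when $\mu_k\le2\ell$. When $\mu_k>2\ell$,

$$|\chi_k|\le2\|\xi_k\|(\|m_k\|+\ell)/\mu_k\le C(\tilde q_k+\ell).$$

This proves the claim. Summing and using (2.2), we find that for every unit $v\ge0$,

$$\omega\sum_{k\notin\mathcal G}v_k(\hat q_k+|\chi_k|)=o^*\{\hat B(v)+z\sigma_b\},\qquad\omega\sum_{k\notin\mathcal G}v_kq_k=o^*\{B(v)+z\sigma_\beta\}. \tag{A.7}$$

*Step 3. The weights.* Let $v^\circ$ equal $v^*$ on $\mathcal G$ and zero elsewhere. By (A.6) and (A.7), the criterion that defines $\hat v$ is at least $(1-o^*)/\omega$ at $v^\circ$. Hence $\omega\sum_k\hat v_k\hat q_k\ge(1-o^*)H(b)$.

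Use (A.6) and (A.7) again, and apply (A.2) to the restriction of $\hat v$ to $\mathcal G$. This gives

$$(1-o^*)H(b)\le\omega\sum_{k\in\mathcal G}\hat v_kq_k\le(1+o^*)\big[H(b)-z\sigma_b\{1-\langle\hat v,v^\circ\rangle\}\big].$$

Now $\|\hat v-v^\circ\|^2\le2\{1-\langle\hat v,v^\circ\rangle\}$, and $H(b)\ge z\sigma$ is bounded away from zero. Therefore

$$\omega\sum_k\hat v_k\chi_k=(1+o^*)H(b),\qquad\|\hat v-v^\circ\|=o^*H(b). \tag{A.8}$$

*Step 4. The noise.* Let $G_k(b)=\langle D_k,E_kx_b\rangle$. Since $x_b\perp y_b$,

$$\|T_k\|\,G_k(b)=\langle m_k,\Pi_kE_kx_b\rangle+y_b^\top(E_k^\top E_k-d_kI)x_b. \tag{A.9}$$

On $\Omega$, the operator norm of $E_k^\top E_k-d_kI$ is at most $\ell^2\sqrt{d_k}$. So (A.9) is at most $2\ell^2\mu_k$ in absolute value, and $|G_k(b)|\le4\ell^2$ when $\mu_k>2\ell$. The same bound holds when $\mu_k\le2\ell$, since then $\|E_kx_b\|\le3\ell$.

For $k\in\mathcal G$, replacing $b$ by $\beta$ changes the right side of (A.9) by $o^*\mu_k$, and changes $\|T_k\|$ by a factor $1+o^*$. This follows from (A.5) and the Lipschitz continuity of $x_b$ and $y_b$. Hence $G_k(b)=G_k(\beta)+o^*$. With (A.8),

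$$\sum_k\hat v_kG_k(b)=G^\circ+o^*H(b),\qquad G^\circ=\sum_kv_k^\circ G_k(\beta). \tag{A.10}$$

The variable $G^\circ$ does not depend on $b$. Unconditionally, it is centered normal with variance at most one.

*Step 5. Conclusion.* By (A.3), (A.4), (A.8) and (A.10),

$$\frac{Z(b)}{H(b)}=(1+o^*)\frac{\beta-b}{\omega}+J(b)+o^*,\qquad-\max\Big(1,-\frac{G^\circ}z\Big)\le J(b)\le\max\Big(1,\frac{G^\circ}z\Big).$$

Recall that $\beta-\delta_n\le\inf\mathcal P\le\beta$. If $G^\circ\ge-z$ and $n$ is large, then $Z(b)>H(b)$ throughout $[\beta-\delta_n,\ \beta-(2+\epsilon)\omega]$. This proves the first assertion.

If $|G^\circ|\le Mz$ for a fixed $M\ge1$, then $Z(b)>H(b)$ throughout $[\beta-\delta_n,\ \beta-(M+2)\omega]$, while $Z(b)\le H(b)$ at $b=\beta+M\omega$. Thus $|\underline\beta-\beta|\le(M+2)\omega$, which proves the second. □

### A.5 Proof of Theorem 3

*Step 1. Two priors.* Fix $\vartheta\in(1-\epsilon/2,1)$. With $c_k$ from Lemma A.1, put

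$$b=\beta-2\vartheta\omega,\qquad\beta_k=\beta-\vartheta c_k,\qquad b_k=b+\vartheta c_k,\qquad f_k=\frac{\sigma_{\beta_k}^2}{\sigma^2+\beta_kb_k\tau^2}=1+O(\omega).$$

Call block $k$ *large* if $d_k>1/\omega$. On large blocks, draw $\xi_k'\sim\mathcal N(0,\|\xi_k\|^2I/d_k)$ independently, as in the method of Pinsker (1980). On the other blocks, put $\xi_k'=\xi_k$.

Under $P_1$, the slope is $\beta$, the curve has components $\xi_k'$, and $a_k=-\vartheta c_k\xi_k'$. Under $P_0$, the slope is $b$, the curve has components $f_k\xi_k'$, and $a_k=\vartheta c_kf_k\xi_k'$.

On the null space of $\mathrm{Pen}$, both curves equal $\xi$, while $a$ equals $0$ under $P_1$ and $(\beta-b)\xi$ under $P_0$. That part of the data has the same law under both priors and is independent of the rest.

By Chebyshev's inequality, both curves belong to $\Xi_n$ with probability $1-O(N\omega\log^2n)\to1$. On that event, (2.2) and (A.1) give $\mathrm{Pen}(a)\le\{\vartheta^2+o(1)\}L^2$. So both priors asymptotically concentrate on the parameter sets in (2.5).

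*Step 2. The two mixtures.* In block $k$, use the equivalent data $S_k^*=S_k(\beta_k)/\sigma_{\beta_k}$ and $T_k^*=T_k(\beta_k)$. Given $\xi'$, these are independent normal vectors with identity covariances.

By the choice of $f_k$, the mean of $T_k^*$ is $\xi_k'/\nu_{\beta_k}$ under both priors. The mean of $S_k^*$ is $0$ under $P_1$ and $-\psi_k\xi_k'$ under $P_0$, where

$$\psi_k=2\vartheta(\omega-c_k)f_k/\sigma_{\beta_k}=O(\omega).$$

By (A.1), $\sum_k\psi_k^2q_k^2\to4\vartheta^2z^2$.

On a large block, the law of $\xi_k'$ given $T^*$ is $\mathcal N(\bar\xi_k,\ w_k\nu_{\beta_k}^2I)$, where

$$w_k=\frac{\|\xi_k\|^2}{\|\xi_k\|^2+d_k\nu_{\beta_k}^2},\qquad\bar\xi_k=w_k\nu_{\beta_k}T_k^*.$$

Under $P_0$ and given $T^*$, the vector $S_k^*$ is therefore normal with mean $-\psi_k\bar\xi_k$ and covariance $(1+\psi_k^2w_k\nu_{\beta_k}^2)I$. Replacing these covariances by $I$ costs a Kullback–Leibler divergence of at most

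$$\frac14\sum_{k\text{ large}}d_k\psi_k^4w_k^2\nu_{\beta_k}^4\le C\omega^2\sum_k\psi_k^2q_k^2\to0.$$

Here we used $d_k\nu_\beta^2\rho_k^4\le q_k^2$.

*Step 3. Their distance.* On a large block, $\|\bar\xi_k\|^2$ equals $\{1+O(\omega)\}q_k^2$ times a chi-squared variable divided by its $d_k$ degrees of freedom. These ratios tend to one in probability, uniformly in $k$.

On the other blocks, put $\bar\xi_k=\xi_k$. There $0\le\|\xi_k\|^2-q_k^2\le d_k\nu_\beta^2\le C/\omega$. Since $N\omega\to0$,

$$\sum_k\psi_k^2\|\bar\xi_k\|^2\to4\vartheta^2z^2\quad\text{in probability.}$$

The total variation distance between $\mathcal N(0,I)$ and $\mathcal N(u,I)$ is $2\Phi(\|u\|/2)-1$. As $T^*$ has the same law under both mixtures, their distance is at most $2\Phi(\vartheta z)-1+o(1)$. Consequently,

$$P_0(\tilde\beta>b)+P_1(\tilde\beta\le b)\ge2\Phi(-\vartheta z)-o(1).$$

Since $\Phi(-\vartheta z)>\gamma$ and $b<\beta-(2-\epsilon)\omega$, this proves (2.5).

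For the last statement, use Lemma A.1 for $\omega_n^\circ$ and put $\xi_k'=\xi_k$ in every block. Then $\sum_k\psi_k^2\|\xi_k\|^2\to4\vartheta^2z^2$ directly. □

### A.6 Proof of Theorem 4

Minimizing coordinatewise in the eigenbasis gives

$$nR_n(h)\asymp\sum_k\|\xi_k\|^2\min\{1,(h\varphi_k)^{2s}\}. \tag{A.11}$$

Hence (3.1) implies, for $1\le x\le n$,

$$\sum_{\varphi_k>x}\|\xi_k\|^2\le Cnx^{-2t},\qquad\sum_{\varphi_k\le x}\varphi_k^{2s}\|\xi_k\|^2\le Cnx^{2(s-t)}. \tag{A.12}$$

Let $F=n^{1/\max(2s,\,s+t+1/2)}$, so that $r_n=F^{t-s}$.

(i) Take $h=1/F$ in (A.11). By (A.12), the blocks outside the band $F/M<\varphi_k\le MF$ contribute at most $CnF^{-2t}(M^{-2t}+M^{-2(s-t)})$. Fix a large constant $M$. The lower bound in (3.1) then shows that the energy $\mathcal E=\sum\|\xi_k\|^2$ of the band is at least a multiple of $nF^{-2t}$. Its dimension is $O(F)$ by Lemma A.3.

In (2.3), choose $v_k=\|\xi_k\|/\rho_k$ on the blocks of the band with $\xi_k\ne0$, and zero elsewhere. This gives

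$$\omega\le C\Big\{\Big(\frac n{F^{2s}\mathcal E}\Big)^{1/2}+\mathcal E^{-1/2}+\frac{F^{1/2}}{\mathcal E}\Big\}\le C\Big(F^{t-s}+\frac{F^t}{\sqrt n}+\frac{F^{2t+1/2}}n\Big)\le Cr_n.$$

(ii) By (2.4) without its third term, and by (A.11),

$$(\omega_n^\circ)^{-2}\asymp\sum_k\|\xi_k\|^2\min(1,\Lambda_k)\asymp nR_n(n^{-1/(2s)})\asymp n^{1-t/s}.$$

Together with (i) and $\omega_n^\circ\le\omega$, this proves the first claim.

If $t<s-1/2$, choose $M_n\to\infty$ with $M_n^2F=o(F^{2(s-t)})$. Delete the blocks with $\varphi_k>M_nF$, and then those with $\|\xi_k\|^2\le M_nd_k$. By (A.12) and Lemma A.3, the deleted energy is $o(F^{2(s-t)})=o\{(\omega_n^\circ)^{-2}\}$. By Lemma A.1, the deletion changes $\omega_n^\circ$ by a factor $1+o(1)$. On the remaining blocks, $\rho_k\to1$ uniformly. Hence $\omega\le\{1+o(1)\}\omega_n^\circ$.

(iii) Let $\xi$ have squared coordinate $nj^{-2t-1}$ along the $j$th eigenvector. The null space of $\mathrm{Pen}$ has bounded dimension. So (A.11) shows that $\xi$ and all members of $\Xi_n$ satisfy (3.1) with common constants.

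For $t\le s-1/2$, part (ii) gives $\omega\asymp r_n$. For $t>s-1/2$, (2.4) and the Cauchy–Schwarz inequality within blocks give

$$\mathcal I_n\le C\sum_{\varphi_k\le F}\Lambda_k\|\xi_k\|^2+C\sum_{\varphi_k>F}\frac{\|\xi_k\|^4}{d_k}\le C\big(F^{2(s-t)}+n^2F^{-4t-1}\big)\le Cr_n^{-2}.$$

Again $\omega\asymp r_n$. Apply Theorem 3 at $\beta=0$, as in Remark 2. □

### A.7 Proof of Theorem 5

*Step 1. The variance estimates.* Let $Q$ project on the eigenvectors used for $\hat\sigma^2$ and $\hat\tau^2$. By Lemma A.3, their eigenvalues are at least a multiple of $n^{2s-1}$. Hence $\|Qa\|^2=O(1)$ and $\|Q\xi\|^2\le CnR_n(1/n)=O(n^{5/6})$.

Finite fourth moments give $\mathrm{Var}\|Q\varepsilon\|^2+\mathrm{Var}\|Qe\|^2=O(n)$, and the cross terms are $O_P(\sqrt n)$. Both estimates therefore have error $O_P(n^{-1/6})=o_P(\kappa_n)$.

*Step 2. Reduction to normal errors.* We make three replacements. Each changes the joint law of the inputs to the procedure by $o(1)$ in total variation.

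First, replace $\hat\sigma^2,\hat\tau^2$ by $\sigma^2,\tau^2$ in the working variances. Given the data, this shifts two normal variables with standard deviation $\kappa_n$, the logarithms of the working variances, by $o_P(\kappa_n)$. The working variances are now independent of the data.

Second, replace the errors by normal errors with the same variances. Let $\zeta$ be a standard normal vector. For any Borel set $K$, the function $x\mapsto P(x+\iota_n\zeta\in K)$ has third derivative at most $\sqrt6\,\iota_n^{-3}$ in absolute value along every unit direction. Observation $i$ contributes a vector of norm $\{\pi_i(\varepsilon_i^2+e_i^2)\}^{1/2}$ to the retained noise. By Lemma A.3, $\sum_i\pi_i=O(x_n)$. Lindeberg's replacement argument therefore bounds the distance by

$$C\iota_n^{-3}\sum_i\pi_i^{3/2}\le C\iota_n^{-3}x_n^{3/2}n^{-1/2}\to0.$$

Third, given the working variances, use them in place of the actual variances $\sigma^2+\iota_n^2$ and $\tau^2+\iota_n^2$. The conditional Kullback–Leibler divergence is $O_P(x_n\kappa_n^2)=o_P(1)$.

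*Step 3. Conclusion.* Conditionally on the working variances, which converge in probability to $\sigma^2$ and $\tau^2$, the retained blocks now satisfy (C2). The proofs of Theorems 1 and 2 apply to any subcollection of blocks. This proves the coverage statement.

It remains to show that truncation changes $\omega$ by a factor $1+o(1)$. By (A.12), the discarded blocks have $\sum q_k^2\le Cnx_n^{-2t}$. If $t\le s-1/2$, this is $o(n^{1-t/s})=o(\omega^{-2})$, because $s\ge2$. If $t>s-1/2$, then $t>3/2$ and it tends to zero. Lemma A.1 completes the proof. □
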